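# Stable failure of limited-memory Riemannian BFGS without cautious update for separable nonconvex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, the limited-memory BFGS method without a cautious update is shown to fail on an open set of starting points and, simultaneously, on an open set of cost functions within the class of functions that are constant on a totally geodesic hypersurface. The result holds on every complete Riemannian manifold of dimension at least two that contains such a hypersurface, for retractions along geodesics and parallel translation. The same open sets serve for every memory $m\ge2$. All step sizes near one satisfy the strong Wolfe conditions with Armijo constant at most $1/20$, and yet the gradients stay bounded away from zero. The class contains all separable least-squares problems with one linear parameter. In particular, when a decaying exponential or a Gaussian peak is fitted to sufficiently many equally spaced samples, Euclidean L-BFGS fails for an open set of data and starting points. It also follows that positivity of the cautious threshold is necessary and sufficient for a global convergence guarantee, even for one that is only required from almost every starting point.

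## 1 Introduction

In the Euclidean setting, the limited-memory BFGS method [LN89, NW06] is a default choice for large smooth problems, and it is routinely applied to nonconvex ones with a Wolfe line search. Riemannian versions of the BFGS method (RBFGS) are analyzed under convexity assumptions in [RW12, HGA15], and [HGA15] also defines a limited-memory version (LRBFGS). Huang, Absil and Gallivan [HAG18] remove the convexity assumption for RBFGS by means of the cautious update of Li and Fukushima [LF01]. They recommend the same update for LRBFGS; see also [Man24].

The evidence that such a safeguard is needed consists of counterexamples. Powell [Pow84] found planar iterates that cycle along a line. Dai [Dai02, Dai13] and Mascarenhas [Mas04, Mas14] obtained cycles for BFGS under increasingly demanding conditions on the steps and on the cost function. The work closest to the present one is by Diao [Dia26]. For each pair of Wolfe constants it gives a smooth planar function on which BFGS, and L-BFGS of any memory, generate an unbounded sequence with nonvanishing gradients. In each of these examples the function is interpolated around a particular orbit. They therefore leave open whether the failure survives a random choice of starting point, and whether it occurs in a family of problems that one would actually solve. For nonsmooth functions, failures of a different kind are known [AO21, Xie26].

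In this paper, both questions are answered affirmatively. A model with a linear amplitude $z$ and nonlinear parameters $p$ leads to a separable cost function [GP03] such as
$$f(p,z)=\frac1{2n}\sum_{i=1}^n\big(z\,\Phi_i(p)-b_i\big)^2. \tag{1}$$
Whatever the data $b$, this function is constant on the totally geodesic hypersurface $z=0$. It is proven that such a hypersurface can attract the LRBFGS iterates, away from all stationary points. The attraction persists when the starting point, the cost function within its class, and all the step sizes are perturbed together.

The construction uses the anisotropic scaling that underlies the examples of Dai and Mascarenhas. Its straight portions are a scaling limit of an orbit whose turning angle is halved at each step, as in [Dia26]. The second derivatives of the cost function do not affect the orbit, but they act as feedback gains on its perturbations. They are chosen so that a product of linearized steps vanishes. The idea of stabilizing a system by periodically varying gains comes from control theory [AW92].

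The scope of the result is as follows. Openness is relative to the functions that are constant on the hypersurface, and stability under arbitrary smooth perturbations is not claimed. The memory $m=1$ is not covered. The sizes of the open sets are not estimated.

This paper is organized as follows. Section 2 fixes the notation, and Section 3 states the method and the main theorem. A stable planar cycle is constructed in Section 4, and Section 5 shows that it traps the Riemannian iteration. The consequences for the cautious update and for specific problems are given in Sections 6 and 7. Section 8 concludes.

## 2 Notation

The Riemannian notation is that of [AMS08]. Let $\mathcal M$ be a complete smooth Riemannian manifold of dimension $d\ge2$ with metric $\langle\cdot,\cdot\rangle$. The exponential map is $\mathrm{Exp}$, the adjoint of a linear operator $A$ is $A^*$, and $s^\flat$ denotes $\langle s,\cdot\rangle$. We write $g_k=\operatorname{grad}f(x_k)$. For a pair $(s,y)$ with $\langle y,s\rangle>0$, the inverse BFGS update is
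$$H\mapsto VHV^*+\frac{ss^\flat}{\langle y,s\rangle},\qquad V=\mathrm{id}-\frac{sy^\flat}{\langle y,s\rangle}. \tag{2}$$
The operator $V$ is the projection with kernel $\mathbb Rs$ and range $y^\perp$. That of the pair $(s_j,y_j)$ is denoted by $V_j$.

## 3 Limited-memory Riemannian BFGS Method and Main Result

Algorithm 1 is the method of [HAG18, Algorithm 2] with $\beta_k=1$ and no stopping tolerance. For $\mathcal M=\mathbb R^d$ and $\vartheta\equiv0$ it is the standard L-BFGS method.

> **Algorithm 1** LRBFGS
>
> **Input:** retraction $R$; isometric vector transport $\mathcal T$; initial iterate $x_0$; memory $m$; nondecreasing threshold $\vartheta\ge0$.
>
> For $k=0,1,\dots$
>
> 1. Set $\gamma_k=\langle y,s\rangle/\|y\|^2$ for the newest stored pair, or $\gamma_k=1$ if there is none.
> 2. Obtain $H_k$ from $\gamma_k\,\mathrm{id}$ by applying (2) with the stored pairs, oldest first.
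> 3. Set $\eta_k=-H_kg_k$, choose $\alpha_k>0$, and set $x_{k+1}=R_{x_k}(\alpha_k\eta_k)$.
> 4. Set $s_k=\mathcal T_{\alpha_k\eta_k}\alpha_k\eta_k$ and $y_k=g_{k+1}-\mathcal T_{\alpha_k\eta_k}g_k$. Transport the stored pairs to $x_{k+1}$.
> 5. If $\langle y_k,s_k\rangle>0$ and $\langle y_k,s_k\rangle\ge\vartheta(\|g_k\|)\|s_k\|^2$, store $(s_k,y_k)$. Keep the $m$ newest pairs.

Keeping all pairs and setting $\gamma_k=1$ gives RBFGS with $H_0=\mathrm{id}$. With $h_k(\alpha)=f(R_{x_k}(\alpha\eta_k))$, the strong Wolfe conditions are
$$h_k(\alpha_k)\le h_k(0)+c_1\alpha_kh_k'(0),\qquad |h_k'(\alpha_k)|\le c_2|h_k'(0)|. \tag{3}$$

**Assumption 3.1.** $\mathcal M$ contains an embedded totally geodesic hypersurface $\mathcal N$.

This holds for all surfaces, for Euclidean spaces, spheres and hyperbolic spaces, and for every product that has one of these or $\mathbb R$ as a factor.

**Assumption 3.2.** $R_x(\eta)=\mathrm{Exp}_x(\varrho(\|\eta\|)\eta)$, where $\varrho$ is a positive $C^1$ function with $\varrho(0)=1$. The transport $\mathcal T$ is parallel translation along this geodesic.

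Besides the exponential map, this covers the qf and Cayley retractions on the sphere.

**Theorem 3.1.** *Suppose Assumptions 3.1 and 3.2 hold and $\vartheta(t_0)=0$ for some $t_0>0$. Let $0<c_1\le1/20$ and $c_1<c_2<1$. Let $(p,z)$ be Fermi coordinates near a point of $\mathcal N$, with foot point $p\in\mathcal N$ and signed distance $z$. Then every neighborhood of that point contains a compact coordinate box $Q$ for which there are a smooth function $\bar f(p,z)=z\varphi(p)$, a nonempty open set $\mathcal U\subset Q$ and constants $\mu,\sigma>0$ with the following property.*

*Let $f\in C^2(\mathcal M)$ equal a constant $c$ on $\mathcal N\cap Q$, with $\|f-c-\bar f\|_{C^2(Q)}<\mu$. For every $x_0\in\mathcal U$, every $m\ge2$ and every choice of step sizes $\alpha_k\in[1-\mu,1+\mu]$ in Algorithm 1:*

1. *the iterates stay in $Q$, no update is skipped, and every step satisfies* (3);
2. *$f(x_k)$ decreases to $c$ and $\operatorname{dist}(x_k,\mathcal N)\to0$;*
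3. *$\|\operatorname{grad}f(x_k)\|\ge\sigma$ for all $k$.*

*The same statement, with other $Q,\bar f,\mathcal U,\mu,\sigma$, holds for RBFGS with $H_0=\mathrm{id}$.*

The theorem applies to every Armijo or Wolfe line search that tries $\alpha=1$ first and accepts it when possible. It also applies when that trial step is slightly randomized.

## 4 A Stable Cycle in the Plane

In this section $x=(u,z)\in\mathbb R^2$ and $f=z\varphi(u)$. Sections 4.1 and 4.2 construct an orbit with unit steps, Section 4.3 connects it to the standard initialization, and Section 4.4 stabilizes it.

### 4.1 Orbits with Exact Unit Steps

If the last two updates in Step 2 are applied to an operator $K$, then
$$H_k=V_{k-1}V_{k-2}KV_{k-2}^*V_{k-1}^*+H_k^\circ,\qquad H_k^\circ=\frac{V_{k-1}s_{k-2}(V_{k-1}s_{k-2})^\flat}{\langle y_{k-2},s_{k-2}\rangle}+\frac{s_{k-1}s_{k-1}^\flat}{\langle y_{k-1},s_{k-1}\rangle}. \tag{4}$$
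We call $s_k=-H_k^\circ g_k$ the *model iteration*. In the plane, if $y_{k-1}$ and $g_k$ are independent, it is equivalent to
$$\langle y_{k-1},s_k\rangle=-\langle g_k,s_{k-1}\rangle,\qquad \langle g_k,s_k\rangle=-\frac{\langle g_k,V_{k-1}s_{k-2}\rangle^2}{\langle y_{k-2},s_{k-2}\rangle}-\frac{\langle g_k,s_{k-1}\rangle^2}{\langle y_{k-1},s_{k-1}\rangle}. \tag{5}$$
It commutes with linear changes of variables and with scaling of $f$. For $f=z\varphi(u)$ it therefore commutes with scaling of $z$. Hence it induces a map $\Psi:Y_k\mapsto Y_{k+1}$, smooth where the denominators do not vanish, on the variables
$$Y_k=(u_{k-2},\,u_{k-1},\,u_k,\,z_{k-1}/z_{k-2},\,z_k/z_{k-1}).$$

Let $a_k$ and $\varphi_k$ be nonzero numbers with $a_0=\varphi_0=1$ and
$$2a_{k-1}a_k=\varphi_k(\varphi_k-\varphi_{k-1}). \tag{6}$$
Set
$$p_k=\frac{\varphi_{k-1}}{\varphi_{k-1}-\varphi_k},\qquad t_k=\frac{\varphi_k^2}{2a_{k-1}^2},\qquad \delta_0=-1,\qquad\delta_k=-p_k\delta_{k-1}.$$
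Suppose that $a_k$ is bounded and $\delta_k$ decays geometrically. Define $u_0=0$ and
$$u_{k+1}=u_k+a_k,\qquad q_{k-1}=-\sum_{j\ge k}\delta_j,\qquad z_k=-\sum_{j\ge k}a_jq_j,\qquad g_k=\varphi_k(-q_{k-1},1).$$
The steps between the points $x_k=(u_k,z_k)$ are $s_k=a_k(1,q_k)$. The vector $g_k$ is the gradient of $z\varphi(u)$ at $x_k$ provided that
$$\varphi(u_k)=\varphi_k,\qquad z_k\varphi'(u_k)=-\varphi_kq_{k-1}. \tag{7}$$

**Lemma 4.1.** *Let $\Delta_k=-\langle g_k,s_k\rangle$. Then $\Delta_k=t_k\Delta_{k-1}>0$, $\langle g_{k+1},s_k\rangle=0$, $\langle y_k,s_{k+1}\rangle=0$ and $V_{k+1}V_k=0$. Moreover, $s_k=-H_kg_k$ for every $K$ in* (4).

*Proof.* The identity $\langle g_{k+1},s_k\rangle=0$ is immediate. We have $\Delta_k=-\varphi_ka_k\delta_k$, so $\Delta_0=1$, and (6) gives $\Delta_k=t_k\Delta_{k-1}$. Next,
$$\langle y_{k-1},s_k\rangle=a_k\big(\varphi_k\delta_k-\varphi_{k-1}(\delta_k+\delta_{k-1})\big)=0.$$
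Thus the range of $V_{k-1}$ is the kernel of $V_k$, and $H_k=H^\circ_k$. Finally,
$$\langle g_k,V_{k-1}s_{k-2}\rangle=\langle g_k,s_{k-2}\rangle=-\varphi_ka_{k-2}\delta_{k-1}.$$
The square of this number is $\Delta_{k-1}^2t_k/t_{k-1}=\Delta_k\Delta_{k-2}$, so (5) holds. The vectors $y_{k-1}$ and $g_k$ are independent because only the latter is orthogonal to $s_{k-1}$. ∎

The decrease of $f$ is described by the quantities
$$X_k=-\frac{q_{k-1}}{\delta_k},\qquad F_k=\frac{z_k\varphi_k}{\Delta_k}=-\frac{z_k}{a_k\delta_k},\qquad r_k=\frac{z_k\varphi_k-z_{k+1}\varphi_{k+1}}{\Delta_k}.$$
Here $r_k$ is the Armijo ratio. The relations $q_{k-2}=q_{k-1}-\delta_{k-1}$ and $z_{k-1}=z_k-a_{k-1}q_{k-1}$ give
$$X_{k-1}=1-p_kX_k,\qquad F_{k-1}=p_k\Big(X_k-\frac{a_k}{a_{k-1}}F_k\Big),\qquad r_{k-1}=F_{k-1}-t_kF_k. \tag{8}$$

The *straight orbit* is the solution $a_k=1$, $\varphi_k=(-1)^k$. It has $p_k=t_k=1/2$ and $(X_k,F_k,r_k)=(2/3,2/9,1/9)$. After scaling of $z$, it is
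$$x_k=\big(k,(-1/2)^k\big),\qquad\varphi(k)=(-1)^k,\qquad\varphi'(k)=-3(-1)^k. \tag{9}$$

### 4.2 Closing the Orbit

Take $L\ge3$ and numbers $1=\rho_0<\rho_1<\dots<\rho_L=4$. Set $P=2L+3$ and $\beta=\max_i\rho_{i+1}/\rho_i-1$, so that $\beta\to0$ forces $L\to\infty$. For indices from $0$ to $2L$ define
$$\varphi_{2i}=a_{2i}=\rho_i^2,\qquad \varphi_{2i+1}=-\rho_i\rho_{i+1},\qquad a_{2i+1}=\tfrac12\rho_{i+1}(\rho_i+\rho_{i+1}).$$
This nearly straight portion ends with $\varphi_{2L}=a_{2L}=16$. It is followed by the turn
$$(\varphi_{P-2},a_{P-2})=(-32,48),\qquad(\varphi_{P-1},a_{P-1})=(4,3/2),$$
and is continued by $\varphi_{k+P}=\varphi_k$ and $a_{k+P}=-a_k$. Substitution shows that (6) holds for all $k\ge1$.

For small $\beta$, all $p_k$ are positive and $\varpi=p_1\cdots p_P<1$. Since $P$ is odd,
$$\delta_{k+P}=-\varpi\delta_k,\qquad q_{k+P}=-\varpi q_k,\qquad z_{k+P}=\varpi z_k,\qquad u_{k+P}=u_P-u_k.$$
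Thus $X_k,F_k,r_k$ have period $P$, and $u_k$ has period $2P$.

**Lemma 4.2.** *For small $\beta$, we have $F_k>0$ and $r_k>1/20$ for all $k\ge0$. There is an absolute constant $C$ such that*
$$|X_k-2/3|+|F_k-2/9|\le C\big((4/5)^{2L-k}+\beta\big),\qquad 0\le k\le2L. \tag{10}$$
*For $(\rho_1,\dots,\rho_{L-1})$ outside a proper algebraic set, the points $u_0,\dots,u_{2P-1}$ are distinct and lie in $[0,u_P]$.*

*Proof.* For $1\le k\le2L$, the affine map $(X_k,F_k)\mapsto(X_{k-1},F_{k-1})$ has coefficients within $O(\beta)$ of those of
$$(X,F)\mapsto\big(1-X/2,\ (X-F)/2\big).$$
This map fixes $(2/3,2/9)$ and contracts the norm $2|X|+|F|$ by the factor $3/4$. Let $E_k$ be the distance of $(X_k,F_k)$ from the fixed point in that norm. For small $\beta$,
$$E_k\le(4/5)^{2L-k}E_{2L}+C\beta.$$
The three maps of the turn do not depend on $\beta$, so periodicity gives $E_{2L}\le C(1+E_0)$. Hence $E_0\to0$ as $\beta\to0$, and (10) follows.

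Starting from the limit $(X_P,F_P)=(2/3,2/9)$, recurrence (8) gives the following limiting values.

| $k$ | $p_k$ | $a_k/a_{k-1}$ | $t_k$ | $X_{k-1}$ | $F_{k-1}$ | $r_{k-1}$ |
|---|---|---|---|---|---|---|
| $P$ | $4/3$ | $-2/3$ | $2/9$ | $1/9$ | $88/81$ | $28/27$ |
| $P-1$ | $8/9$ | $1/32$ | $1/288$ | $73/81$ | $50/729$ | $7/108$ |
| $P-2$ | $1/3$ | $3$ | $2$ | $170/243$ | $169/729$ | $23/243$ |

The last point lies in the interior of the rectangle $|X-2/3|\le1/30$, $|F-2/9|\le1/25$. The limiting map sends this rectangle into its interior, so $(X_k,F_k)$ lies in it for $0\le k\le2L$. On the rectangle, $F>0$ and
$$X/2-F\ge\tfrac19-\tfrac1{60}-\tfrac1{25}>\tfrac1{20}.$$
Since $r_{k-1}=X_k/2-F_k+O(\beta)$ for $1\le k\le2L$, the first assertion follows.

The points $u_0,\dots,u_P$ increase. A coincidence therefore means that $u_j+u_k-u_P=0$ for some $1\le j,k\le P-1$. This expression is $\sum_{i<P}\epsilon_ia_i$, where $\epsilon_i\in\{1,0,-1\}$ is nonincreasing, $\epsilon_0=1$ and $\epsilon_{P-1}=-1$. It is a polynomial in $\rho_1,\dots,\rho_{L-1}$, and the monomial coming from $\rho_i\rho_{i+1}$ occurs only in $a_{2i+1}$. If the polynomial vanished identically, monotonicity would give $\epsilon_1=\dots=\epsilon_{2L-1}=0$. Its value would then be at most $1-3/2<0$, a contradiction. ∎

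### 4.3 Entering the Cycle

**Lemma 4.3.** *For small $\beta$, the sequences can be extended backward to a first index $j<0$ so that* (6), *$F_k>0$ and $r_k>1/20$ still hold, and the new points $u_k$ are distinct and negative. The extension can be chosen so that, after multiplying $z$ and $f$ by positive constants, $s_j$ and $s_{j+1}$ are the first two unit steps of LRBFGS started at $x_j$. Another extension has the same properties for RBFGS.*

*Proof.* The two terms of the inner product $-\langle g_j,s_j\rangle$ are $X_j\Delta_j$ and $(1-X_j)\Delta_j$. If $0<X_j<1$, there is therefore a positive diagonal matrix $H$ with $s_j=-Hg_j$. Scaling $z$ and $f$ makes $H$ the identity. The two terms of $\langle g_{j+1},s_j\rangle$ are $\pm(\varphi_{j+1}/\varphi_j)(1-X_j)\Delta_j$. In the scaled variables it follows that
$$\|g_j\|^2=\Delta_j,\qquad \|g_{j+1}\|^2=\frac{\varphi_{j+1}^2}{\varphi_j^2}\,\frac{1-X_j}{X_j}\,\Delta_j,\qquad\langle g_j,g_{j+1}\rangle=0.$$

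The second search direction $\eta$ satisfies $\langle y_j,\eta\rangle=0$ and $-\langle g_{j+1},\eta\rangle=\gamma\|g_{j+1}\|^2$. Here $\gamma=\Delta_j/(\Delta_j+\|g_{j+1}\|^2)$ for LRBFGS, and $\gamma=1$ for RBFGS. Thus $\eta=s_{j+1}$ exactly when $\gamma\|g_{j+1}\|^2=\Delta_{j+1}$, that is, when
$$\frac1{t_{j+1}}-\frac{\varphi_j^2}{\varphi_{j+1}^2}\,\frac{X_j}{1-X_j}=\begin{cases}1&\text{for LRBFGS,}\\0&\text{for RBFGS.}\end{cases} \tag{11}$$

First take the limiting values $(X_0,F_0)=(2/3,2/9)$. For LRBFGS, let $j=-2$ and
$$(\varphi_{-1},a_{-1})=(-2,3/2),\qquad(\varphi_{-2},a_{-2})=\big(2\tau,\,4(1+\tau)/3\big).$$
The left side of (11) is $(4\tau^2-\tau+40)/45$, so $\tau=5/4$ is a simple root. At this root, $(X,F,r)$ equals $(5/9,28/81,8/27)$ at index $-1$ and $(56/81,155/729,11/81)$ at index $-2$.

For RBFGS, let $j=-1$ and $(\varphi_{-1},a_{-1})=(-\tau,(1+\tau)/2)$. The left side of (11) is $(1-\tau)/2$. At the simple root $\tau=1$, the values of $(X,F,r)$ are those of the straight orbit.

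By (10), the simple roots and the strict inequalities persist for small $\beta$. ∎

### 4.4 Stabilization

The points $u_k$ are now distinct up to periodicity, and the data (7) have period $2P$ for $k\ge0$. Hermite interpolation therefore gives a polynomial $\varphi$ that satisfies (7) and has any prescribed second derivatives at these points. Write them as
$$\varphi''(u_k)=(9\kappa_k-21/4)\,\varphi_k/a_k^2 .$$

**Lemma 4.4.** *There is a $20$-periodic sequence $\kappa_k$ such that $\mathrm D\Psi(Y_{19})\cdots\mathrm D\Psi(Y_0)=0$ along the straight orbit* (9).

*Proof.* Let $v_k$ and $\zeta_k$ be the variations of $u_k$ and $\log|z_k|$. Set $\omega_k=\zeta_k-\zeta_{k-1}$ and $\xi_k=(9\kappa_k-21/4)v_k$. Then
$$\mathrm dg_k=\big(2^{-k}(\xi_k-3\zeta_k),\,-3(-1)^kv_k\big),\qquad \mathrm ds_k=\big(v_{k+1}-v_k,\,-(-1/2)^k(\zeta_k+\zeta_{k+1}/2)\big).$$

By self-similarity it suffices to linearize (5) at $k=0$. There,
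$$g_0=(-3,1),\quad y_{-1}=(3,2),\quad s_0=(1,-3/2),\quad s_{-1}=(1,3),\quad s_{-2}=(1,-6).$$
The quantity $N=\langle g_0,V_{-1}s_{-2}\rangle$ equals $-9$, and $\mathrm dN=\mathrm d\langle g_0,s_{-2}\rangle+\mathrm d\langle g_0,s_{-1}\rangle$. Also $\langle y_{-2},s_{-2}\rangle=18$. One finds
$$\begin{aligned}
\mathrm d\langle g_0,s_{-1}\rangle&=\xi_0-12v_0+3v_{-1}-2\omega_0,\\
\mathrm d\langle y_{-1},s_0\rangle&=\xi_0-2\xi_{-1}+3v_1+\tfrac32v_0+\tfrac92v_{-1}-\omega_1-6\omega_0,\\
\mathrm d\langle g_0,s_0\rangle&=\xi_0+\tfrac{15}2v_0-3v_1-\tfrac12\omega_1-\tfrac92\zeta_0,\\
\mathrm dN&=2\xi_0+6v_0+3v_{-2}+4\omega_0+4\omega_{-1}-9\zeta_0,\\
\mathrm d\langle y_{-2},s_{-2}\rangle&=2\xi_{-1}-4\xi_{-2}-12v_{-1}-24v_{-2}-2\omega_{-1}+18\zeta_{-2}.
\end{aligned}$$
The first equation of (5) says that the first two lines sum to zero. The second says that $\mathrm d\langle g_0,s_0\rangle=\mathrm dN+\frac14\mathrm d\langle y_{-2},s_{-2}\rangle$. Hence, for $k\ge0$,
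$$\begin{aligned}
\omega_{k+1}+8\omega_k&=3v_{k+1}-\tfrac{21}2v_k+\tfrac{15}2v_{k-1}+2\xi_k-2\xi_{k-1},\\
\omega_{k+1}-\omega_k-2\omega_{k-1}&=-6v_{k+1}+3v_k+6v_{k-1}+6v_{k-2}-2\xi_k-\xi_{k-1}+2\xi_{k-2}.
\end{aligned} \tag{12}$$

Let $S$ be the forward shift. Eliminating $\omega$ by means of the operators $S^2-S-2$ and $S+8$ gives
$$\big(9S^4+\tfrac{63}2S^3-18S^2-\tfrac{81}2S-63\big)v+(4S^3+13S^2+4S-12)\,\xi=0.$$
Substituting for $\xi$ shows that $(v_k)_{k\ge0}$ is the first component of a solution of $\pi_{k+1}=M(\kappa_k)\pi_k$, where
$$M(\kappa)=\begin{pmatrix}-7/6-4\kappa&1&0&0\\115/12-13\kappa&0&1&0\\41/6-4\kappa&0&0&1\\12\kappa&0&0&0\end{pmatrix}.$$

We now construct a vanishing product of these matrices. If $W$ has rank at most $i$, its exterior power $\Lambda^iW$ has rank at most one. Therefore
$$\Lambda^i\big(WM(\kappa)W\big)=\operatorname{tr}\Lambda^i\big(M(\kappa)W\big)\cdot\Lambda^iW.$$
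The trace is affine in $\kappa$, because $M(\kappa)-M(0)$ is $\kappa$ times a matrix of rank one. If its slope is nonzero, its root $\kappa$ makes $WM(\kappa)W$ a matrix of rank at most $i-1$.

Starting from $W_3=M(0)$, define $W_2,W_1,W_0$ successively in this way. It remains to check that the three slopes are nonzero, which we do modulo $13$. A slope that is nonzero modulo $13$ gives a rational root with denominator prime to $13$, so the reduction can be continued to the next stage. Modulo $13$, the first column of $M(\kappa)$ is $(1-4\kappa,\,2,\,-4-4\kappa,\,-\kappa)^T$, and the computation is as follows.

| $i$ | $W_i$ | $\operatorname{tr}\Lambda^i(M(\kappa)W_i)$ | root |
|---|---|---|---|
| 3 | $M(0)$ | $3-8\kappa$ | $2$ |
| 2 | $(1,0,0,0)^T(6,8,1,1)+(0,1,-2,0)^T(4,0,2,0)$ | $6-5\kappa$ | $9$ |
| 1 | $(4,1,-2,0)^T(9,8,9,1)$ | $1-6\kappa$ | $11$ |

Thus $W_0=0$ over the rationals, and $W_0$ is a product $M(\kappa_{14})\cdots M(\kappa_0)$. Set $\kappa_{15}=\dots=\kappa_{19}=0$ and extend periodically. Then $v_k=0$ for $k\ge15$. For $k\ge16$, equations (12) reduce to $\omega_{k+1}=-8\omega_k$ and $(64+8-2)\omega_k=0$. Hence the variation of $Y_{20}$ vanishes. ∎

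**Proposition 4.1.** *For small $\beta$, the polynomial $\varphi$ can be chosen so that the Jacobians $J_k=\mathrm D\Psi(Y_k)$ along the orbit satisfy $\|J_{k-1}\cdots J_j\|\le C\lambda^{k-j}$ for some $C$ and some $\lambda<1$.*

*Proof.* Assign to the index $k\ge0$ the gain $\kappa_{k\bmod P}$ of Lemma 4.4. Use $\mathrm du_k/a_k$ and $\mathrm d\log|z_k/z_{k-1}|$ as variations. By scale invariance, $J_k$ is then a continuous function of the gains and of the values $a_i/a_{i-1}$, $\varphi_i/\varphi_{i-1}$, $X_i$, $F_i$ at neighboring indices. It has period $P$ for $k\ge2$. The proof of Lemma 4.2 shows that it is bounded independently of small $\beta$.

By (10) and Lemma 4.4, there is an integer $k_1$, independent of small $\beta$, such that
$$\|J_{20i+19}\cdots J_{20i}\|\le1/2\qquad\text{whenever }20\le20i\le P-k_1.$$
The number of such blocks tends to infinity as $\beta\to0$, while the number of other factors in a period stays bounded. The product over one period therefore has norm less than one for small $\beta$. ∎

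## 5 Local Stability Analysis

Section 5.1 states the induction hypotheses. Section 5.2 bounds the effects of the geometry and of the older pairs, and Section 5.3 completes the proof of Theorem 3.1.

### 5.1 Basic Assumptions and Definitions

Fix the orbit and the polynomial $\varphi$ of Section 4, scaled as in Lemma 4.3. Renumber the orbit to start at $0$, and denote its points and states by $(\bar u_k,\bar z_k)$ and $\bar Y_k$. Both $|\bar z_k|$ and $|\delta_k|$ are comparable to $\varpi^{k/P}$. Set
$$Z_k=|\bar z_k|^{2/3}.$$

Take normal coordinates $(u,w)\in\mathbb R\times\mathbb R^{d-2}$ on $\mathcal N$ and the associated Fermi coordinates $(u,z,w)$. Multiply the coordinates by $\ell^{-1}$, and the metric and $f$ by $\ell^{-2}$. This leaves the iterates unchanged, with $\varrho(t)$ replaced by $\varrho(\ell t)$ and $\vartheta(t)$ by $\vartheta(\ell t)$.

In the new coordinates, fix a box $Q$ centered at the origin and large enough to contain all the geodesic arcs used below. As $\ell\to0$, the metric on $Q$ converges smoothly to the Euclidean one. Moreover, $\operatorname{Hess}z=0$ on $\mathcal N$, because $\mathcal N$ is totally geodesic. Given $\mu>0$, we may therefore choose $\ell$ so that:

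- the metric is within $\mu$ of the Euclidean metric in $C^3(Q)$;
- $\|\operatorname{Hess}z\|\le\mu|z|$ on $Q$;
- on the relevant bounded intervals, $\varrho(\ell\,\cdot)$ is within $\mu$ of $1$ in $C^1$, and $\vartheta(\ell\,\cdot)=0$.

A function equal to $c$ on $\mathcal N\cap Q$ has the form $f=c+z\psi$, where $\psi=\int_0^1\partial_zf(u,tz,w)\,dt$. It suffices to prove the theorem when $\|\psi-\varphi(u)\|_{C^1(Q)}\le\mu$, the point $x_0$ is within $\mu$ of $(\bar u_0,\bar z_0,0)$, and $|\alpha_k-1|\le\mu$. The constant $\mu$ of the theorem is then obtained by a further reduction.

Identify the tangent spaces at the iterates by parallel translation along the path, so that the stored pairs become fixed vectors. Let $\nu_j$ be the unit vector $\partial_z=\operatorname{grad}z$ at $x_j$, and let $e_0$ be the unit vector along $\partial_u$ at $x_0$. Decompose
$$s_j=A_je_j+B_j\nu_j+s_j^\perp,\qquad s_j^\perp\perp e_j,\nu_j.$$
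Let $e_{j+1}$ be the normalized projection of $s_j/A_j$ onto $\nu_{j+1}^\perp$. In *frame $k$*, a vector is written as the triple of its components along $e_k$, along $\nu_k$, and orthogonal to both. The first two are called planar and the third lateral. By construction, $s_{k-1}$ has no lateral component in frame $k$.

Let $C_0=1+\max_j|\bar z_{j+1}/\bar z_j-1|$, let $\varepsilon>0$ be small, and suppose $\mu\le\varepsilon^3$. The induction hypotheses at time $k$ are

**H.1** $\|Y_j-\bar Y_j\|\le\varepsilon$ for $2\le j\le k$;

**H.2** $|A_j-a_j|\le|a_j|/2$, $|B_j|\le C_0|z_j|$ and $\|s_j^\perp\|\le\varepsilon^2Z_j$ for $0\le j<k$.

All constants below are independent of $k$, $m$, $\varepsilon$ and $\mu$. By H.1, the ratios $z_{j+1}/z_j$ agree with the reference ratios up to a factor $1+O(\varepsilon)$. For small $\varepsilon$, therefore,
$$C^{-1}|\bar z_j|^{7/6}\le|z_j|\le C|\bar z_j|^{5/6},\qquad\sum_{i=j}^k|z_i|\le C|z_j|. \tag{13}$$

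### 5.2 Preliminaries

**Lemma 5.1.** *Suppose H.1 and H.2 hold at time $k$. For $j<k$,*
$$u_{j+1}-u_j=A_j+O(\varepsilon^2),\quad z_{j+1}-z_j=B_j+O(\mu|z_j|),\quad\|\nu_{j+1}-\nu_j\|=O(\mu|z_j|). \tag{14}$$
*This also holds for $j=k$ if the inequalities of H.2 hold for $j=k$. In frame $k$,*
$$\begin{aligned}
s_j&=\big(u_{j+1}-u_j+O(\varepsilon^2),\ z_{j+1}-z_j+O(\varepsilon^2|z_j|),\ O(\varepsilon^2Z_j)\big),&&j<k,\\
g_j&=\big(z_j\varphi'(u_j)+O(\varepsilon^2|z_j|),\ \varphi(u_j)+O(\varepsilon^2),\ O(\varepsilon^2|z_j|)\big),&&j\le k.
\end{aligned} \tag{15}$$

*Proof.* Along step $j$, the coordinate $z$ satisfies $|z''|\le C\mu|z|$, with initial value and derivative $O(|z_j|)$. Together with $\nabla\nu=\operatorname{Hess}z$, this gives the last two estimates of (14). It follows from H.2 that
$$\|e_{j+1}-e_j\|=O(\varepsilon^2Z_j). \tag{16}$$

Next we exclude a lateral drift. For a tangent vector $v$ at $x$, let $I(x,v)$ be the pair $(w,dw/du)$ at the point where the geodesic through $(x,v)$ meets $u=0$. This pair is constant along geodesics and unchanged by scaling of $v$. On the relevant compact set, $I$ is within $O(\mu)$ in $C^1$ of its Euclidean counterpart
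$$I_0(x,v)=\big(w-u\,v^w/v^u,\ v^w/v^u\big).$$
Since $I_0$ does not depend on $v^z$, the derivative of $I$ with respect to $v^z$ is $O(\mu)$.

Up to scaling, the directions $s_{j-1}$ and $s_j$ at $x_j$ differ by $O(|z_j|)\nu_j+O(\varepsilon^2Z_j)$. Hence $I$ changes by $O(\varepsilon^2Z_j)$ at $x_j$. These changes are summable, and $I(x_0,s_0)=O(\varepsilon^2)$. Consequently,
$$w(x_j)=O(\varepsilon^2),\qquad e_j=\partial_u|_{x_j}+O(\varepsilon^2),$$
uniformly in $j$. Applied successively in $j$, this keeps the path in $Q$ and gives the first estimate of (14).

We now have
$$g_j=\psi\nu_j+z_j\operatorname{grad}\psi=\big(\varphi(u_j)+O(\mu)\big)\nu_j+z_j\varphi'(u_j)e_j+O(\varepsilon^2|z_j|).$$
By (13), (14) and (16), $\nu_j-\nu_k=O(\mu|z_j|)$ and $e_j-e_k=O(\varepsilon^2Z_j)$. Also $\langle e_j,\nu_k\rangle=\langle e_j,\nu_k-\nu_j\rangle=O(\mu|z_j|)$. Passing to frame $k$ gives (15). ∎

By (15), $\langle y_j,s_j\rangle$ is positive and comparable to $|z_j|$ for $j<k$, so no update has been skipped.

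**Lemma 5.2.** *Suppose H.1 and H.2 hold at time $k\ge2$ and $\varepsilon$ is small. For LRBFGS with any $m\ge2$, and for RBFGS, we have in frame $k$*
$$(H_k-H_k^\circ)g_k=\big(O(\varepsilon^2),\ O(\varepsilon^2|z_k|),\ O(\varepsilon^3Z_k+\varepsilon^2|z_k|)\big).$$

*Proof.* Work in frame $k$ and set
$$D_j=\operatorname{diag}\big(|z_j|^{-1/2},|z_j|^{1/2},\mathrm{id}\big),\qquad\chi_j=Z_j|z_j|^{-1/2}.$$
By (13), the sum of the $\chi_j$ is bounded, and consecutive $\chi_j$ are comparable. Consider the normalized vectors $|z_j|^{-1/2}D_j^{-1}s_j$ and $|z_j|^{-1/2}D_jy_j$. By (15), their planar parts are within $O(\varepsilon)$ of the reference values, and their lateral parts are $O(\varepsilon^2\chi_j)$. Thus
$$T_j:=D_{j+1}^{-1}V_jD_j=\operatorname{diag}(S_j,\mathrm{id})+O(\varepsilon^2\chi_j),$$
where the planar block $S_j$ is bounded. Lemma 4.1 gives $S_{j+1}S_j=O(\varepsilon)$. A product of $i$ consecutive blocks $S_j$ therefore has norm at most $C(C\varepsilon)^{\lfloor i/2\rfloor}$.

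Let $j_0\le k-2$ be the index of the oldest stored pair. Let $K_j$ be the operator in Step 2 just before pair $j$ is used, and set $\hat K_j=D_j^{-1}K_jD_j^{-1}$.

For LRBFGS we have $\gamma_k=O(|z_k|)$, because the $\nu_k$-component of $y_{k-1}$ is bounded away from zero. For RBFGS we have $\gamma_k=1$ and $j_0=0$. In both cases,
$$\hat K_{j_0}=\gamma_k\operatorname{diag}\big(|z_{j_0}|,|z_{j_0}|^{-1},\mathrm{id}\big)$$
is bounded. With $\Gamma=1+\max_j\|\hat K_j\|$, update (2) reads
$$\hat K_{j+1}=\operatorname{diag}(S_j,\mathrm{id})\,\hat K_j\operatorname{diag}(S_j,\mathrm{id})^*+\operatorname{diag}(O(1),0)+O(\varepsilon^2\chi_j\Gamma).$$
Iterating this relation bounds the planar and lateral diagonal blocks by $C+C\varepsilon^2\Gamma$. It bounds the off-diagonal block of $\hat K_j$ by
$$C\varepsilon^2\Gamma\sum_{i<j}(C\varepsilon)^{\lfloor(j-1-i)/2\rfloor}\chi_i\le C\varepsilon^2\chi_j\Gamma .$$
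For small $\varepsilon$ it follows that $\Gamma\le C$, and the off-diagonal block is $O(\varepsilon^2\chi_j)$.

Set $T=T_{k-1}T_{k-2}=\operatorname{diag}(O(\varepsilon),\mathrm{id})+O(\varepsilon^2\chi_k)$ and $\hat g=|z_k|^{-1/2}D_kg_k$. By (4),
$$(H_k-H_k^\circ)g_k=|z_k|^{1/2}D_k\,T\hat K_{k-2}T^*\hat g .$$
The planar part of $T^*\hat g$ is $O(\varepsilon)$. Its lateral part is $O(\varepsilon^2|z_k|^{1/2})$ by (15), since $V_{k-2}^*V_{k-1}^*g_k$ is a combination of $g_k,g_{k-1},g_{k-2}$ with bounded coefficients. Applying $T\hat K_{k-2}$ gives a planar part $O(\varepsilon^2)$ and a lateral part $O(\varepsilon^3\chi_k+\varepsilon^2|z_k|^{1/2})$. Multiplication by $|z_k|^{1/2}D_k$ gives the result. ∎

### 5.3 Proof of Theorem 3.1

Choose $\varepsilon$ small. By (13), there is a $k_0\ge2$ such that H.1 implies $|z_k|\le\varepsilon Z_k$ for $k\ge k_0$. Set $\theta_j=\|s_j^\perp\|/|a_j|$.

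In the limit $\mu=0$, Lemmas 4.1 and 4.3 show that the method follows the reference orbit. By continuity, $\mu$ can be chosen so that H.1 and H.2 hold at time $k_0$, with
$$\|Y_{k_0}-\bar Y_{k_0}\|\le\varepsilon^2,\qquad\theta_{k_0-1}\le\varepsilon^3Z_{k_0-1}.$$
This choice is uniform in $m$, since all $m\ge k_0$ give the same first $k_0$ steps.

Suppose the hypotheses hold at a time $k\ge k_0$. By (4),
$$-H_k^\circ g_k=\lambda_1s_{k-1}+\lambda_2s_{k-2},$$
where $\lambda_1$ and $\lambda_2$ are rational functions of inner products between gradients and steps. By (15), they differ by $O(\varepsilon^2)$ from their values for the planar model at $Y_k$. Hence they differ by $O(\varepsilon)$ from their reference values. On the reference orbit, pairing this identity with $g_k$ gives $a_k\delta_k=-\bar\lambda_2a_{k-2}\delta_{k-1}$.

*The lateral component.* In frame $k$, the lateral component of $s_{k-1}$ is zero, and that of $\nu_{k-1}$ is $O(\mu|z_k|)$. The decomposition of $s_{k-1}$ then shows that the lateral component of $e_{k-1}$ has norm at most $(1+C\varepsilon)\theta_{k-1}+C\mu|z_k|$. Moreover,
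$$s_{k-2}=(a_{k-2}+O(\varepsilon))e_{k-1}+O(|z_k|)\nu_{k-1}.$$
Using Lemma 5.2 and $\theta_{k-1}=O(\varepsilon^2Z_k)$, we obtain
$$\theta_k\le|\delta_k/\delta_{k-1}|\,\theta_{k-1}+C\varepsilon^3Z_k .$$
Since $|\delta_k|/Z_k$ is comparable to a decaying geometric sequence, iteration from $k_0$ gives $\theta_k\le C\varepsilon^3Z_k$. For small $\varepsilon$, this is the last inequality of H.2 for $j=k$.

*The planar components.* By (15) and Lemma 5.2, the numbers $A_k$ and $B_k/z_k$ differ by $O(\varepsilon^2)$ from those of the model step at $Y_k$. This gives the other inequalities of H.2 for $j=k$. Now (14) applies to step $k$, and
$$Y_{k+1}-\bar Y_{k+1}=\Psi(Y_k)-\Psi(\bar Y_k)+O(\varepsilon^2)=J_k(Y_k-\bar Y_k)+O(\varepsilon^2).$$
Iteration from $k_0$ and Proposition 4.1 give $\|Y_{k+1}-\bar Y_{k+1}\|\le C\varepsilon^2\le\varepsilon$. The induction is complete.

*The conclusions.* The ratios $\Delta_k/|\bar z_k|$ and the numbers $r_k>1/20$ take finitely many positive values. By (15),
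$$\begin{aligned}
\alpha_kh_k'(0)&=\langle g_k,s_k\rangle=-|z_k|\big(\Delta_k/|\bar z_k|+O(\varepsilon)\big),\\
\alpha_kh_k'(\alpha_k)&=(1+O(\mu))\langle g_{k+1},s_k\rangle=O(\varepsilon|z_k|),\\
f(x_k)-f(x_{k+1})&=|z_k|\big(r_k\Delta_k/|\bar z_k|+O(\varepsilon)\big).
\end{aligned}$$
Hence (3) holds if $\varepsilon$ was chosen small enough. By (13), $z_k\to0$, and so $f(x_k)$ decreases to $c$. Finally, $\langle g_k,\nu_k\rangle=\varphi(\bar u_k)+O(\varepsilon)$ is bounded away from zero. Undoing the rescaling multiplies this bound by $\ell$. ∎

## 6 Necessity of the Cautious Update

For RBFGS, [HAG18, Theorem 4.2] shows that a positive threshold is sufficient for global convergence. The next theorem gives an exact condition for the limited-memory method. Its sufficiency part is the standard bounded-memory argument of [LN89].

**Theorem 6.1.** *Suppose Assumptions 3.1 and 3.2 hold and $m\ge2$. Suppose the line search returns a step satisfying* (3), *with $0<c_1\le1/20$ and $c_1<c_2<1$, and returns $\alpha_k=1$ whenever that step satisfies* (3). *The following statements about Algorithm 1 are equivalent.*

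1. *$\vartheta(t)>0$ for all $t>0$.*
2. *For every smooth $f$ with compact sublevel sets and every $x_0$, $\inf_k\|g_k\|=0$.*
3. *For every smooth $f$ with compact sublevel sets and almost every $x_0$, $\inf_k\|g_k\|=0$.*

*Proof.* Assume statement 1, and suppose that $\|g_k\|\ge\sigma>0$ for all $k$. The iterates lie in a compact set, so $\|y_k\|\le C\|s_k\|$. For $\|s_k\|\le1$ this follows from smoothness, and for $\|s_k\|>1$ from the boundedness of the gradients.

Every stored pair satisfies $\langle y,s\rangle\ge\vartheta(\sigma)\|s\|^2$. Therefore $\gamma_k^{\pm1}$, $\|V\|$, $\|s\|^2/\langle y,s\rangle$ and $\|y\|^2/\langle y,s\rangle$ are uniformly bounded. An update increases $\|H^{-1}\|$ by at most the last of these quantities. Since at most $m$ updates are applied, $H_k$ and $H_k^{-1}$ are uniformly bounded.

It follows that $-h_k'(0)/\|\eta_k\|$ is bounded away from zero. The second condition of (3) and uniform continuity then bound $\alpha_k\|\eta_k\|$ away from zero. By the first condition, $f$ decreases by a fixed amount at each step, which is impossible. This proves statement 2, and statement 3 follows.

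If statement 1 fails, extend the function $\bar f$ of Theorem 3.1 from $Q$ to a smooth function with compact sublevel sets. From every $x_0\in\mathcal U$, the line search returns unit steps and $\|g_k\|\ge\sigma$. Thus statement 3 fails. ∎

## 7 Applications

Throughout this section, Assumption 3.2 holds, $\vartheta\equiv0$, and the line search is as in Theorem 6.1. The method is said to *fail* if, for every $m\ge2$, its iterates are bounded and its gradients are bounded away from zero.

### 7.1 Separable Least Squares

**Corollary 7.1.** *Let $\mathcal M=\mathcal N\times\mathbb R$ and $\Phi_1,\Phi_2,\ldots\in C^2(\mathcal N)$. Suppose there is a closed coordinate ball $\mathcal K\subset\mathcal N$ such that the span of the $\Phi_i$ is dense in $C^2(\mathcal K)$ and $n^{-1}\sum_{i\le n}\Phi_i^2\to0$ in $C^2(\mathcal K)$. Then, for all sufficiently large $n$, there are nonempty open sets $\mathcal B\subset\mathbb R^n$ and $\mathcal U\subset\mathcal M$ such that Algorithm 1 fails on* (1) *for every $b\in\mathcal B$ and every $x_0\in\mathcal U$.*

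*Proof.* Apply Theorem 3.1 to the hypersurface $\mathcal N\times\{0\}$, with $Q\subset\mathcal K\times\mathbb R$, and extend $\varphi$ smoothly to $\mathcal K$. The function (1) is
$$f=\frac{\|b\|^2}{2n}-\frac zn\sum_{i=1}^nb_i\Phi_i+\frac{z^2}{2n}\sum_{i=1}^n\Phi_i^2 .$$
Choose a finite sum $\sum_i\tau_i\Phi_i$ with $\|z\sum_i\tau_i\Phi_i-\bar f\|_{C^2(Q)}<\mu/2$. For large $n$, the last term of $f$ has norm less than $\mu/2$ in $C^2(Q)$. The data $b_i=-n\tau_i$, completed by zeros, then satisfy the hypothesis of Theorem 3.1. That hypothesis is open in $b$, since $f$ is constant on $z=0$ for every $b$. ∎

Two standard Euclidean models satisfy these assumptions.

- *Exponential decay.* Take $\Phi_i(p)=e^{-ip}$ and $\mathcal K=[1,2]$. The span consists of the polynomials in $e^{-p}$ multiplied by $e^{-p}$.
- *A Gaussian peak of unknown height and position.* Take $\Phi_i(p)=\exp(-\|p-t_i\|^2)$, where $t_1,t_2,\dots$ enumerate $\mathbb Z^{d-1}$, and any closed ball $\mathcal K$. The span contains $e^{-\|p\|^2}$ times every polynomial in $e^{2p_1},\dots,e^{2p_{d-1}}$.

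In both cases, density follows from the Weierstrass theorem in $C^2$, and the series $\sum_i\Phi_i^2$ converges in $C^2(\mathcal K)$. For large $n$, L-BFGS therefore fails with positive probability under every distribution of $(b,x_0)$ with an everywhere positive density.

### 7.2 Polynomials

**Corollary 7.2.** *Let $\mathcal M$ be $\mathbb R^d$ or the unit sphere in $\mathbb R^{d+1}$, with $d\ge2$, and let $x^{(1)}$ be the first coordinate. For all sufficiently large $n$, there are a nonempty open set of polynomials $\pi$ of degree at most $n$ and a nonempty open set of starting points for which Algorithm 1 fails on $f(x)=x^{(1)}\pi(x)$.*

*Proof.* Apply Theorem 3.1 to the hypersurface $x^{(1)}=0$. Since $x^{(1)}$ equals $z$ or $\sin z$, the quotient $\bar f/x^{(1)}$ is smooth on $Q$. Approximate it by a polynomial in $C^2(Q)$. The hypothesis of the theorem is open in the coefficients. ∎

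## 8 Conclusion

In this paper, it is proven that a totally geodesic hypersurface on which the cost function is constant can trap the limited-memory Riemannian BFGS method when no cautious update is used. Under the stated assumptions on the retraction, transport and line search, the trap works for every memory $m\ge2$. It is stable under perturbations of the starting point, of the step sizes, and of the cost function within its class. Such hypersurfaces are built into separable least-squares problems, where the failure is consequently open in the data. Random initialization therefore cannot replace the cautious update in a convergence guarantee. Whether a failure can be open in the starting point and under all smooth perturbations of the cost function is not decided here.
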